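# A Square-Root Trade-off between Sampling and Trace Decay in $Q(\sigma,\lambda)$ Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The $Q(\sigma,\lambda)$ algorithm combines uncut eligibility traces with a degree of sampling $\sigma$, which biases its limit toward the behavior policy. Its operator contracts on all Markov decision processes (MDPs) only when $\lambda<\sigma+\frac{1-\gamma}{2\gamma}$. We determine, up to a logarithmic factor, how far the on-line algorithm can go beyond this range. The setting is tabular and episodic, with a fixed behavior policy and step-sizes normalized by visit counts. For $\lambda\ge2\sqrt{\sigma+1-\gamma}$, we construct a two-action MDP on which control almost surely fails to converge, from every initial value. For $\lambda\le c\sqrt{\sigma+1-\gamma}/\log^2\frac{e}{1-\gamma}$, with $c$ an absolute constant, we prove that control converges almost surely on every MDP. For policy evaluation we find the exact boundary.

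## 1 Introduction

Eligibility traces pass a temporal-difference error back to many earlier state-action pairs. In off-policy learning this can be unstable. One remedy is to cut the traces [Munos et al., 2016]. Another is to keep them and accept some bias toward the behavior policy.

The $Q(\sigma,\lambda)$ algorithm of Yang et al. [2018] has a separate parameter for that bias. At $\sigma=0$ it is the unbiased "naive" $Q(\lambda)$, whose control version converges for $\lambda<\frac{1-\gamma}{2\gamma}$ [Harutyunyan et al., 2016]. Recent guarantees for its multi-step truncations also need $\lambda=O(1-\gamma)$ [Ok et al., 2026]. At $\sigma=\lambda$ its operator is that of Peng's $Q(\lambda)$. Kozuno et al. [2021] prove that this operator converges to a biased limit, and they exhibit an off-line oscillation at $\sigma=0$, $\lambda=1$. Rowland et al. [2020] and Daley [2026] study other ways of trading bias for longer traces.

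The convergence results above rest on contraction, which for $Q(\sigma,\lambda)$ requires $\sigma$ to be almost as large as $\lambda$. Yang et al. state on-line convergence with no restriction on $\lambda$, but we will see that one is needed. This raises a question: *how much sampling does the on-line algorithm need in order to use a given trace-decay parameter?*

We answer it for finite episodic MDPs, a fixed behavior policy, and step-sizes normalized by visit counts, such as the classical $1/n$ rule. Our contributions are the following.

- If $\lambda\ge2\sqrt{\sigma+1-\gamma}$, there is an MDP on which control almost surely has no limit (Theorem 1). The construction reaches the exact boundary for policy evaluation (Theorem 2).
- If $\lambda\le c\sqrt{\sigma+1-\gamma}/\log^2\frac e{1-\gamma}$, control converges almost surely (Theorem 4). So no counterexample in this setting can improve on ours by more than the logarithmic factor.
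- As $\gamma\to1$, the range of unbiased control therefore grows from order $1-\gamma$ to nearly $\sqrt{1-\gamma}$. For larger $\lambda$, up to order $\log^{-2}\frac e{1-\gamma}$, the sampling needed is about $\lambda^2$ rather than $\lambda$.

The convergence proof finds a contraction on whole trajectories of the mean flow. It was suggested by the square-root decay of residuals in averaged fixed-point iterations [Baillon and Bruck, 1996; Bravo et al., 2019]. Those estimates use only nonexpansiveness, whereas we use the convexity of the Bellman operator to capture the effect of $\sigma$.

## 2 Framework and Notation

We consider a finite MDP with bounded rewards, discount $\gamma\in(0,1)$, and a terminal state of value zero. Episodes are drawn independently from a fixed initial distribution and a fixed behavior policy $\mu$. They terminate almost surely, and each non-terminal pair has an expected number of visits $d(s,a)>0$. Episode lengths then have finite moments. Throughout,
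$$\sigma,\lambda\in[0,1],\qquad \varepsilon=1-\gamma,\qquad \Lambda=\log(e/\varepsilon).$$

Let $P^\pi$ be the substochastic transition matrix of a policy $\pi$ on non-terminal pairs, and put $P=P^\mu$. The Bellman operators are $\mathcal T^\pi$ and $\mathcal T^*$. Vectors and functions carry the sup-norm.

### 2.1 On-line $Q(\sigma,\lambda)$

Episode $k$ starts with $Q=Q_k$, trace $Z=0$, and a target policy $\pi_k$. In *control*, $\pi_k$ is greedy for $Q_k$. In *policy evaluation*, it is a fixed policy $\pi$. Following Algorithm 1 of Yang et al., each step computes
$$\delta_t=R_t+\gamma\big[\sigma Q(S_{t+1},A_{t+1})+(1-\sigma)\mathbb E_{\pi_k}Q(S_{t+1},\cdot)\big]-Q(S_t,A_t)$$
and updates $Z\leftarrow\gamma\lambda Z+\mathbf 1_{(S_t,A_t)}$ and $Q\leftarrow Q+\alpha_k\delta_tZ$ coordinatewise. Our step-sizes are
$$\alpha_k(s,a)=\frac{k\beta_k}{1+n_k(s,a)},\qquad \sum_k\beta_k=\infty,\quad\sum_k\beta_k^2<\infty. \tag{1}$$
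Here $\beta_k>0$ is deterministic and $n_k$ counts visits before episode $k$. The choice $\beta_k=1/k$ gives the $1/n$ rule. Normalization by counts can affect stability [Antrobius and Zhang, 2026], and we make no claim for other step-sizes.

### 2.2 The Mean Flow

The $\gamma$-contraction $\mathcal T_\sigma=\sigma\mathcal T^\mu+(1-\sigma)\mathcal T^*$ has a fixed point $q^\sigma$. Comparing $\mathcal T_\sigma q^*$ with $q^*$ gives $\|q^\sigma-q^*\|\le2\sigma\|q^*\|/\varepsilon$. Let $\Phi_t$ be the flow of
$$q'=b(q):=(I-\gamma\lambda P)^{-1}(\mathcal T_\sigma q-q). \tag{2}$$
For policy evaluation, replace $\mathcal T^*$ by $\mathcal T^\pi$.

The map $q\mapsto q+b(q)$ is the *mixed-sampling operator* of Yang et al. Its Lipschitz constant is at most $\gamma(1-\sigma+|\lambda-\sigma|)/(1-\gamma\lambda)$, which is below one exactly when $\lambda<\sigma+\varepsilon/(2\gamma)$.

We use the following form of the ODE method [Borkar and Meyn, 2000].

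**Lemma 1.** *Fix $L>0$. Put $t_k=\sum_{j<k}\beta_j$, and let $k^+$ be the first index with $t_{k^+}\ge t_k+L$. In control and in evaluation, almost surely,*
$$\max_{k\le j\le k^+}\|Q_j-\Phi_{t_j-t_k}(Q_k)\|\le o(1)(1+\|Q_k\|),$$
*uniformly in the value of $Q_k$. Hence any finite limit of $Q_k$ is the equilibrium of (2). If some $\Phi_L$ at least halves the distance of every point to the equilibrium, then $Q_k$ converges to it.*

*Proof.* Let $\tau_k$ be the length of episode $k$. If $Q$ is frozen at $Q_k$, then $\sum_t\delta_tZ_t=G_k\Theta(Q_k)$. Here $\Theta(q)=(1,q,(\max_aq(s,a))_s)$ is Lipschitz, and the matrices $G_k$ are i.i.d. with norm $O(\tau_k)$. The Markov property gives $\mathbb EG_k\Theta(q)=\operatorname{diag}(d)b(q)$.

Almost surely, $\alpha_k/\beta_k\to1/d$ and $\sum\beta_k^2\tau_k^2<\infty$. Thus $Q$ moves by $O(\beta_k\tau_k)(1+\|Q_k\|)$ during episode $k$, and
$$Q_{k+1}=Q_k+\beta_k\operatorname{diag}(d)^{-1}G_k\Theta(Q_k)+o(\beta_k\tau_k)(1+\|Q_k\|).$$

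The series $\sum\beta_k(\tau_k-\mathbb E\tau_k)$ and $\sum\beta_k(G_k-\mathbb EG_k)$ converge almost surely. By the first, the size and total variation of $Q_j$ on $[k,k^+]$ are $O(1+\|Q_k\|)$. By the second and summation by parts, replacing $G_j$ by its mean changes partial sums on this block by $o(1)(1+\|Q_k\|)$. What remains is an Euler scheme for (2), and Gronwall's inequality gives the estimate.

A finite limit is therefore fixed by the flow. Under the halving assumption, the distances at successive block endpoints satisfy $r_{n+1}\le(\frac12+o(1))r_n+o(1)$. They tend to zero, and the estimate controls the iterates in between. ∎

## 3 Lower Bound on the Degree of Sampling

In this section we construct the counterexample. Let $\lambda>0$, and consider the condition
$$\gamma\lambda-\frac\sigma\lambda>\sqrt{(1-\gamma)(1+\gamma-2\gamma\sigma)}. \tag{3}$$
It holds whenever $\lambda\ge2\sqrt{\sigma+\varepsilon}$. Indeed, the left side is then at least $\lambda-(\sigma+\varepsilon)/\lambda\ge3\lambda/4$, and the right side is at most $\sqrt{2\varepsilon}\le\lambda/\sqrt2$.

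For a fixed target $\pi$, the linear part of (2) and its scalar counterpart are
$$J=(I-\gamma\lambda P)^{-1}\big(\gamma(1-\sigma)P^\pi+\gamma\sigma P-I\big),\qquad
\nu(\xi,\zeta)=\frac{\gamma(1-\sigma)\xi+\gamma\sigma\zeta-1}{1-\gamma\lambda\zeta}.$$

**Lemma 2.** *The maximum of $\operatorname{Re}\nu$ over $|\xi|,|\zeta|\le1$ is attained with $|\xi|=|\zeta|=1$. It is positive under (3) and negative under the opposite strict inequality.*

*Proof.* The first claim is the maximum principle. Put $a=\gamma\lambda$, $u=\sigma/\lambda$ and $r=|1-a\zeta|\in[1-a,1+a]$. On the unit circle, $\operatorname{Re}(1-a\zeta)^{-1}=\frac12+\frac{1-a^2}{2r^2}$. Hence
$$r\max_\xi\operatorname{Re}\nu=\gamma(1-\sigma)-\frac12\Big[(1+u)r+\frac{(1-u)(1-a^2)}r\Big].$$
If $u\ge a$, the bracket is smallest at $r=1-a$, where the right side equals $-\varepsilon$. If $u<a$, its minimum is $2\sqrt{(1-a^2)(1-u^2)}$, attained at $r^2=(1-a^2)\frac{1-u}{1+u}$, which is in range. Finally,
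$$\gamma^2(1-\sigma)^2-(1-a^2)(1-u^2)=(a-u)^2-\varepsilon(1+\gamma-2\gamma\sigma).\qquad∎$$

**Theorem 1 (Non-convergence).** *Under (3), there are a two-action MDP and a behavior policy on which $Q(\sigma,\lambda)$ control almost surely has no finite limit, for every $Q_1$ and all step-sizes (1). On the same MDP, evaluation of the optimal policy is almost surely unbounded.*

*Proof.* **Step 1: The MDP.** The states form the ring $\mathbb Z_n$, and the initial state is uniform. Action $a\in\{1,2\}$ terminates with probability $\rho>0$ and otherwise moves $s$ to $s+j_a$. Its reward is $\mathbb I\{a=1\}$ plus independent uniform noise on $[-1,1]$. The behavior policy chooses action 1 with probability $\rho$. Let $\pi$ always choose action 1.

Put $\chi(s)=e^{2\pi is/n}$. The vector $(s,a)\mapsto\chi(s+j_a)$ is an eigenvector of $P^\pi$ and of $P$, with eigenvalues
$$\xi=(1-\rho)\chi(j_1),\qquad\zeta=(1-\rho)\big(\rho\chi(j_1)+(1-\rho)\chi(j_2)\big).$$
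These can approximate any two points of the unit circle. By Lemma 2, we can choose $n,j_1,j_2,\rho$ so that $J$ has an eigenvalue with positive real part.

By symmetry, $q^\sigma(s,1)-q^\sigma(s,2)=1$. If control converges, Lemma 1 therefore forces $\pi_k=\pi$ eventually. It suffices to show, for each fixed $k_0$, that the process using $\pi$ from episode $k_0$ onward is almost surely unbounded.

**Step 2: Expansion.** In that process, episode $k$ acts by an affine map. Its linear part $M_k$ depends only on the state-action paths. Lemma 1, with zero rewards and $L=1$, shows that $M_{k^+-1}\cdots M_k\to e^J$.

Split vectors as $y_++y_-$ according to the eigenvalues of $e^J$ of modulus greater than one and at most one. In adapted norms, every matrix close enough to $e^J$ preserves the cone $\|y_-\|\le\|y_+\|$ and expands $\|y_+\|$ there by a fixed factor greater than one. So almost surely, for every large $k_1$, the products $M_k\cdots M_{k_1}$ are unbounded in $k$.

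**Step 3: Noise.** Condition on all state-action paths. Choose such a $k_1$ so that every pair is visited in episodes $k_0,\dots,k_1-1$. Condition also on the rewards outside these episodes. The values of $Q_{k_1}$ that lead to a bounded sequence now lie in a proper affine subspace.

Within these episodes, the map from rewards to TD errors is affine and triangular with unit diagonal. Also $Q_{k_1}-Q_{k_0}=\sum\delta_t\alpha_kZ_t$. The vectors $\alpha_kZ_t$ span the whole space, because $Z_t-\gamma\lambda Z_{t-1}=\mathbf 1_{(S_t,A_t)}$. Thus $Q_{k_1}$ has a density and almost surely misses the subspace. ∎

Steps 2 and 3 are a direct instance of the principle that noise avoids unstable equilibria [Pemantle, 1990].

**Theorem 2 (Exact boundary for policy evaluation).** *If the strict inequality opposite to (3) holds, then evaluation with step-sizes (1) converges almost surely to the value of $\sigma\mu+(1-\sigma)\pi$, for every MDP and all $\mu,\pi$ in Section 2.*

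*Proof.* Let $y_i$ be a coordinate of largest modulus of an eigenvector $y$ of $J$. The eigenvalue is $\nu\big((P^\pi y)_i/y_i,(Py)_i/y_i\big)$, which has negative real part by Lemma 2. Apply Lemma 1. ∎

**Remark 1.** Take $n=2$, $j_1=1$, $j_2=0$ and $\rho\to0$. Near its fixed point, the mixed-sampling operator is affine and has an eigenvalue tending to $-\gamma(1+\lambda-2\sigma)/(1-\gamma\lambda)$. This is below $-1$ when $\lambda>\sigma+\varepsilon/(2\gamma)$, so the operator then contracts in no norm. Together with Theorem 1, this shows that Theorems 1 and 4 of Yang et al. need a restriction on $\lambda$. Also, under a fixed $\mu$ the only possible limit is $q^\sigma$, which generally differs from $q^*$ when $\sigma>0$.

## 4 Contraction on Trajectories

In this section we define a measure of the size of a trajectory. Maximization over actions does not increase it, and the linear part of the dynamics decreases it. The letter $C$ denotes absolute constants, which may change from line to line.

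### 4.1 Signals and Tests

A *signal* is a bounded Lipschitz function $x:\mathbb R\to\mathbb R$. Its averaged slope at scale $h$ is
$$D_hx(t)=\int_0^\infty e^{-u}x'(t-hu)\,du.$$
Thus $D_0x=x'$. For $h\ne0$, integration by parts gives
$$hD_hx(t)=x(t)-\int_0^\infty e^{-u}x(t-hu)\,du,\qquad h(D_hx)'=x'-D_hx. \tag{4}$$

A *weight* is a finitely supported real function $\phi$ on $\{0\}\cup\{|h|\ge1\}$. It is *admissible* if $h\phi_h\ge0$ for all $h$, so $\phi_0$ may have either sign. With $\omega_0=\varepsilon/e$, set
$$\phi[x]=\sum_h\phi_hD_hx,\qquad\hat\phi(\omega)=\sum_h\frac{\phi_h}{1+i\omega h},\qquad m(\phi)=\sum_h\frac{|\phi_h|}{\max(1,|h|)},$$
$$\langle\phi,\psi\rangle=\operatorname{Re}\int_{\omega_0}^1\hat\phi\,\overline{\hat\psi}\,\frac{d\omega}\omega,\qquad\|\phi\|_*^2=\langle\phi,\phi\rangle .$$

The unit weight $\mathbf 1_h$ has norm at most $\sqrt\Lambda$. For admissible $\phi$ and $\omega\in[\omega_0,1]$,
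$$\omega|\hat\phi(\omega)|\le m(\phi)\le4|\hat\phi(1)|,\qquad|\hat\phi(\omega)|\le e\|\phi\|_*. \tag{5}$$
The first inequality holds term by term. For the others, note that all terms of $\operatorname{Im}\hat\phi$ have the same sign. This gives $\sum_{h\ne0}|\phi_h/h|\le2|\operatorname{Im}\hat\phi(1)|$ and $|\phi_0|\le2|\hat\phi(1)|$. It also gives $|\omega\hat\phi'|\le|\hat\phi|$, so $|\hat\phi|$ changes by at most a factor $e$ on an interval of logarithmic length one.

**Definition 1.** $N(x)$ is the least number $N\ge0$ such that $\phi[x]\le N\|\phi\|_*$ almost everywhere, for every admissible $\phi$. For a vector of signals, take the maximum over coordinates.

The function $N$ is subadditive and positively homogeneous, and averaging in time does not increase it. Testing with $\pm\mathbf 1_0$, and using (4) and (5), gives
$$\|x'\|\le\sqrt\Lambda\,N(x),\qquad N(x)\le C(\|x\|+\|x'\|). \tag{6}$$

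Call $F$ a *greedy map* if $F(z)=\max_\pi(P^\pi z-\Gamma^\pi)$ coordinatewise. Here $\pi$ ranges over deterministic policies, the gap vectors $\Gamma^\pi$ have entries in $[0,\infty]$, and $\min_\pi\Gamma^\pi=0$. Such a map is nonexpansive and fixes $0$.

**Lemma 3.** *Every greedy map satisfies $N(F(z))\le N(z)$.*

*Proof.* Fix a coordinate $i$ and a time $t$ at which $z$ and $F(z)$ are differentiable. Choose a maximizing $\pi$ there. The signal $w=(F(z)-P^\pi z+\Gamma^\pi)_i$ is nonnegative and vanishes at $t$. So $w'(t)=0$, and $hD_hw(t)\le0$ by (4). Hence $\phi[w](t)\le0$, and $\phi[F(z)_i](t)\le\phi[(P^\pi z)_i](t)$. Since $P^\pi$ is substochastic, the claim follows. ∎

This is the convexity argument behind the inequality of Córdoba and Córdoba [2003].

### 4.2 The Slack of a Test

Fix an admissible $\phi$ with $\|\phi\|_*=1$, and a $C^1$ signal $x$ with $N(x)\le1$. Write $m=m(\phi)$ and $\kappa=\sqrt\Lambda\,m$. Define
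$$p(h)=\langle\mathbf 1_h,\phi\rangle,\qquad g_t(h)=p(h)-D_hx(t),\qquad Y(t)=1-\phi[x](t)=\sum_h\phi_hg_t(h)\ge0.$$
The integral defining $p$ makes sense for every real $h$. We call $Y$ the *slack*.

For admissible $\psi$ we have $\psi[x]\le\|\psi\|_*\le\frac12(1+\|\psi\|_*^2)$. Therefore
$$\sum_h\psi_hg_t(h)\ge-\tfrac12\|\psi-\phi\|_*^2. \tag{7}$$
Add to $\phi$ a positive multiple of $\pm\mathbf 1_0$, $\mathbf 1_1$ or $-\mathbf 1_{-1}$, and optimize the multiple. This gives
$$|g_t(0)|\le\sqrt{2\Lambda Y(t)},\qquad\pm g_t(\pm1)\ge-\sqrt{2\Lambda Y(t)}. \tag{8}$$
Next suppose that $\eta>0$, $|u_h|\le1/|h|$ and $\eta|u_h|\le1$. Taking $\psi_h=\phi_h(1\pm\eta u_h)$ for $h\ne0$ gives
$$\Big|\sum_{h\ne0}\phi_hu_hg_t(h)\Big|\le\frac{Y(t)}\eta+\frac{\eta\kappa^2}2. \tag{9}$$

The difference quotient $v(h)=(p(h)-p(0))/h$ extends smoothly to $h=0$, with
$$v(h)=\operatorname{Re}\int_{\omega_0}^1\frac{-i\,\overline{\hat\phi}}{1+i\omega h}\,d\omega
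=\sum_l\phi_l\,(l-h)\int_{\omega_0}^1\frac{\omega\,d\omega}{(1+\omega^2h^2)(1+\omega^2l^2)}. \tag{10}$$
By (5), $|v|$, $|p'|$ and $|hp''|$ are at most $2\Lambda m$, and $|v'(0)|\le m$. We also have two identities:
$$\sum_h\phi_hv(h)=0,\qquad\sum_h\phi_hv'(h)=\tfrac12\omega_0^2|\hat\phi(\omega_0)|^2-\tfrac12|\hat\phi(1)|^2. \tag{11}$$
The first follows from antisymmetry in (10). For the second, $\sum_h\phi_h(1+i\omega h)^{-2}=(\omega\hat\phi)'$, so the sum equals $-\operatorname{Re}\int(\omega\hat\phi)'\,\overline{\omega\hat\phi}\,d\omega$.

Finally, for $h\ne0$, the definition of $D_h$ and (4) give
$$g_t(h)=hv(h)+\int_0^\infty e^{-u}g_{t-hu}(0)\,du, \tag{12}$$
$$\partial_tg_t(h)=v(h)-\frac{g_t(h)-g_t(0)}h. \tag{13}$$

The next two lemmas show that the slack cannot change quickly, and that it cannot stay very small for long.

**Lemma 4.** *For all $t,t'$, we have $|\sqrt{Y(t)}-\sqrt{Y(t')}|\le C\kappa(1+|t-t'|)$.*

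*Proof.* Let $B$ be the supremum of the left side over $|t-t'|\le1$. It is finite, and it suffices to prove $B\le C\kappa$. Assume $B>\kappa$. Choose such a pair with $\sqrt{Y(t)}-\sqrt{Y(t')}\ge B/2$. Put
$$r=\sqrt{Y(t)}\ge B/2,\qquad H=2r/\sqrt{\kappa B}\ge1.$$
By (11) and (13),
$$Y(t)-Y(t')=\phi_0\big(g_t(0)-g_{t'}(0)\big)+\int_{t'}^t\Big[-\phi_0v(0)+\sum_{h\ne0}\frac{\phi_h}h\big(g_s(0)-g_s(h)\big)\Big]ds.$$

For $s$ between $t'$ and $t$ we have $\sqrt{Y(s)}\le3r$. By (8), the terms involving $g(0)$ or $v(0)$ contribute at most $C(\kappa r+\kappa^2)$. By (9) with $\eta=H$, the terms $g_s(h)$ with $|h|\ge H$ contribute at most $C(r^2/H+H\kappa^2)$.

For all real $s$ we have $\sqrt{Y(s)}\le r+B(1+|s-t|)$. So by (8) and (12), the terms with $1\le|h|<H$ contribute at most $C(\kappa^2H+\kappa r+\kappa BH)$.

Each of these three bounds is at most $Cr\sqrt{\kappa B}$. Since $Y(t)-Y(t')\ge rB/2$, we obtain $B\le C\kappa$. ∎

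**Lemma 5.** *There are absolute constants $\theta,c_1\in(0,1)$ such that, with $T=\Lambda/\theta$ and $K(t)=T^{-1}e^{-t/T}\mathbb I\{t\ge0\}$,*
$$(K*Y)(0)\ge c_1m^2/\Lambda-\varepsilon/4.$$

*Proof.* In this proof, $C$ does not depend on $\theta$. We show, for small enough $\theta$, that
$$(K*Y)(0)\le\theta^2m^2/\Lambda\quad\Longrightarrow\quad m^2\le C_1\omega_0^2,$$
where $C_1$ is absolute. Since $Y\ge0$, the lemma then holds with $c_1=\min(\theta^2,1/(4C_1))$. Assume the inequality on the left.

**Step 1: Three nearly tight signals.** The mean of $Y$ on $[-3T,0]$ is at most $C\theta^2m^2/\Lambda$. Choose $t_1\in[-3T,-2T]$ and $t_2\in[-T,0]$ at which $Y$ obeys a bound of this form. Put $f_1=g_{t_1}$ and $f_2=g_{t_2}$, and let $f_3$ be the mean of $g_t$ over $[t_1,t_2]$. Integrating (13) gives
$$v(h)=\frac{f_3(h)-f_3(0)}h+\frac{f_2(h)-f_1(h)}{t_2-t_1},\qquad t_2-t_1\ge\Lambda/\theta. \tag{14}$$

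Each $f_j$ is the function $g_0$ of a translate or time average of $x$, whose slack at time $0$ is $Y_j\le C\theta^2m^2/\Lambda$. By (8),
$$|f_j(0)|\le C\theta m,\qquad\pm f_j(\pm1)\ge-C\theta m. \tag{15}$$
For that signal, Lemma 4 and (8) give $|g_s(0)|\le C\Lambda m(1+|s|)$. Write the integral in (12) against the kernel $|h|^{-1}e^{-s/|h|}$, and differentiate this kernel in $h$. We get
$$|f_j^{(n)}(h)|\le C\Lambda m|h|^{1-n}\qquad(|h|\ge1,\ n=0,1,2). \tag{16}$$

**Step 2: Perturbing the weight.** Apply (9) with $\eta=\theta/\Lambda$:
$$\Big|\sum_{h\ne0}\phi_h\frac{f_3(h)}h\Big|+\Big|\sum_{h\ne0}\phi_h\frac{f_3(h)}{h^2}\Big|\le C\theta m^2. \tag{17}$$

Now move each nonzero support point $h$ to $h+u_h$, within the same half-line of $\{|h|\ge1\}$, where $|u_h|\le\eta\le1$. The new weight $\psi$ is admissible. Since $\|\mathbf 1_{h+u}-\mathbf 1_h\|_*\le\sqrt\Lambda\,|u/h|$, we have $\|\psi-\phi\|_*\le\eta\kappa$. Taylor's formula, (7) and (16) yield
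$$\sum_{h\ne0}\phi_hu_hf_j'(h)\ge-Y_j-C\eta^2\Lambda m^2.$$
First take $u_h=\eta/h$ with $\eta=\theta/\Lambda$. Then take $u_h=\pm\mathbb I\{|h|\ge2\}$, and bound the terms with $1\le|h|<2$ by (16). These choices give, respectively,
$$\sum_{h\ne0}\phi_h\frac{f_3'(h)}h\ge-C\theta m^2,\qquad\Big|\sum_{h\ne0}\phi_hf_j'(h)\Big|\le C\Lambda m^2. \tag{18}$$

**Step 3: Using the identities.** Insert (15)–(18) into (14) and its derivative in $h$. We obtain
$$v(\pm1)\ge-C\theta m,\qquad|\phi_0v(0)|\le C\theta m^2,\qquad\sum_{h\ne0}\phi_hv'(h)\ge-C\theta m^2. \tag{19}$$
The middle bound also uses the first identity in (11) and $\sum_{h\ne0}\phi_hf_j(h)=Y_j-\phi_0f_j(0)$.

By (10) and admissibility, $v(0)\ge0$ and
$$v(\pm1)\le2v(0)\mp\phi_0\int_{\omega_0}^1\frac{\omega\,d\omega}{1+\omega^2}.$$
The integral is at least $1/4$, so $|\phi_0|\le8v(0)+C\theta m$. Multiplying by $|\phi_0|$ and using (19) gives $\phi_0^2\le C\theta m^2$. Hence $|\phi_0v'(0)|\le C\sqrt\theta\,m^2$.

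The second identity in (11), together with (5) and (19), now gives
$$m^2\le16|\hat\phi(1)|^2\le C\sqrt\theta\,m^2+C\omega_0^2.$$
Fix $\theta$ so that $C\sqrt\theta\le\frac12$. ∎

### 4.3 The Contraction

Keep $T$ and $K$ from Lemma 5. For $\lambda<\frac12$, define
$$Mx=\lambda x-(\lambda-\sigma)K*x,\qquad K_n=M^nK,\qquad\mathcal Kf=\sum_{n\ge0}\gamma^nP^n(K_n*f).$$
The series converges for bounded $f$, because $M$ has norm at most $\max(\sigma,2\lambda)\le1$. The kernel $K_n$ has integral $\sigma^n$, but it need not be nonnegative.

**Theorem 3.** *There is an absolute constant $c\in(0,\frac14)$ such that, if*
$$\lambda\le c\,\sqrt{\sigma+\varepsilon}\,/\Lambda^2, \tag{20}$$
*then every vector of signals $f$ satisfies $\gamma(1-\sigma)N(\mathcal Kf)\le\frac{1+\gamma}2N(f)$.*

*Proof.* By scaling and mollification, we may assume that $f$ is $C^1$ and $N(f)\le1$. Fix a coordinate $i$ and an admissible $\phi$ of norm one. By translation, it suffices to consider time $0$. Each signal $(P^nf)_i$ has $N\le1$; let $Y_n$ be its slack. Then
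$$\phi[(\mathcal Kf)_i](0)=\frac1{1-\gamma\sigma}-\sum_{n\ge0}\gamma^n(K_n*Y_n)(0).$$
Since $\gamma(1-\sigma)/(1-\gamma\sigma)\le\gamma$, it suffices to show that the sum is at least $-\varepsilon/2$. Lemma 5 bounds the term $n=0$. For small $c$, it is therefore enough to prove
$$\sum_{n\ge1}\gamma^n(K_n*Y_n)(0)\ge-\varepsilon/4-Cc^2m^2/\Lambda. \tag{21}$$

If $\lambda\le\sigma$, every $K_n$ is nonnegative and (21) is immediate. So let $\lambda>\sigma$. Then $|K_n|$ is at most $(2\lambda)^n$ times a probability density with second moment at most $Cn^2T^2$. Note also that $T^2\kappa^2\le C\Lambda^3m^2$.

Suppose $\sigma\ge\varepsilon$. By Lemma 4,
$$\begin{aligned}(K_n*Y_n)(0)&\ge\sigma^nY_n(0)-C(2\lambda)^n\Big(nT\kappa\sqrt{Y_n(0)}+n^2T^2\kappa^2\Big)\\&\ge-Cn^2T^2\kappa^2\,(4\lambda^2/\sigma)^n.\end{aligned}$$
The second line minimizes over $Y_n(0)$ and uses $2\lambda\le4\lambda^2/\sigma$. By (20), $4\lambda^2/\sigma\le8c^2/\Lambda^4\le\frac12$. Summing over $n$ proves (21).

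Suppose $\sigma<\varepsilon$. By (4) and (6), $|Y_n(t)-Y_n(0)|\le2\kappa(1+|t|)$. The left side of (21) is therefore at least
$$-C\lambda T\kappa\ge-\varepsilon/4-C\lambda^2T^2\kappa^2/\varepsilon.$$
Now $\lambda^2/\varepsilon\le2c^2/\Lambda^4$, and (21) follows. ∎

## 5 On-line Convergence of $Q(\sigma,\lambda)$ Control

In this section we pass from the contraction on trajectories to the algorithm.

**Theorem 4 (Convergence of control).** *Let $c$ be the constant of Theorem 3, and suppose that*
$$\lambda\le\frac{c\,\sqrt{\sigma+1-\gamma}}{\log^2\big(e/(1-\gamma)\big)}.$$
*For every MDP and fixed behavior policy in Section 2, and every $Q_1$, on-line $Q(\sigma,\lambda)$ control with step-sizes (1) converges almost surely to $q^\sigma$. For $\sigma=0$ the limit is $q^*$.*

*Proof.* The map $F(z)=\gamma^{-1}\big(\mathcal T^*(q^\sigma+z)-\mathcal T^*q^\sigma\big)$ is a greedy map. If $q$ solves (2), then $z(t)=q(t/T)-q^\sigma$ solves
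$$T(I-\gamma\lambda P)z'=-z+\gamma\sigma Pz+\rho\gamma(1-\sigma)F(z)+w \tag{22}$$
with $\rho=1$ and $w=0$. We study (22) for all greedy maps $F$, all $\rho\in[0,1]$, and bounded measurable $w$. Constants may now depend on $\gamma$, but not on $F$ or $\rho$.

**Step 1: Bounded solutions on $\mathbb R$.** Such a solution is Lipschitz by (22). Convolving the equation with $K$ gives $z=\gamma PMz+K*(\rho\gamma(1-\sigma)F(z)+w)$. Hence
$$z=\rho\gamma(1-\sigma)\mathcal KF(z)+\mathcal Kw.$$
Lemma 3 and Theorem 3 give $N(z)\le\frac{1+\gamma}2N(z)+N(\mathcal Kw)$. Both $\mathcal Kw$ and its derivative are $O(\|w\|)$, so (6) yields $\|z'\|=O(\|w\|)$. Equation (22) also gives $\varepsilon\|z\|\le2T\|z'\|+\|w\|$. Thus, for some constant $C_*$,
$$\|z\|\le C_*\|w\|. \tag{23}$$

**Step 2: Forward solutions are bounded.** We use a homotopy argument, as in [Megretski and Rantzer, 1997]. Call $\rho$ *good* if the solution with $z(0)=0$ is bounded on $[0,\infty)$ for every bounded $w$. Extending $z$ and $w$ by zero then makes (23) applicable. The value $\rho=0$ is good, since in that case $z=\mathcal Kw$.

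Let $\rho$ be good, and let $z$ start from zero with parameter $\rho+\eta$, where $0<\eta\le1/(2C_*)$. On $[0,t]$ it agrees with the solution for parameter $\rho$ and bounded forcing $w+\eta\gamma(1-\sigma)F(z)\mathbb I_{[0,t]}$. By (23),
$$\sup_{[0,t]}\|z\|\le C_*\|w\|+\tfrac12\sup_{[0,t]}\|z\|.$$
So $\rho+\eta$ is good, and after finitely many steps $\rho=1$ is good.

Now let $z$ be any solution with $\rho=1$ and $w=0$. Then $\min(t,1)z(t)$ starts from zero and solves (22) with a forcing of size $O(\|z(0)\|)$, supported on $[0,1]$. Consequently $\sup_{t\ge0}\|z(t)\|=O(\|z(0)\|)$.

**Step 3: Uniform decay.** We claim that some time $t_*$ satisfies $\|z(t_*)\|\le\frac12\|z(0)\|$ for all these solutions. Otherwise there are solutions $z_j$ with $\|z_j(j)\|>\frac12\|z_j(0)\|$.

The functions $z_j(j+\cdot)/\|z_j(0)\|$ are uniformly bounded and uniformly Lipschitz on $[-j,\infty)$. They solve (22) with rescaled gaps. Along a subsequence, the gaps converge in $[0,\infty]$ and the functions converge locally uniformly. The limit is a nonzero bounded solution on $\mathbb R$, for some greedy map and $w=0$. This contradicts (23).

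Thus $\Phi_{t_*/T}$ at least halves the distance of every point to $q^\sigma$, and Lemma 1 completes the proof. ∎

**Remark 2.** Let $\lambda=(1-\gamma)^a$ with fixed $0<a<\frac12$, and let $\gamma\to1$. By Theorems 1 and 4, the infimum of the values of $\sigma$ that ensure convergence on all MDPs is $\lambda^{2+o(1)}$. Contraction of the operator requires $\sigma\ge(1-o(1))\lambda$. For fixed $\frac12<a<1$, contraction still requires $\sigma\ge(1-o(1))\lambda$, while the on-line algorithm converges to $q^*$ with $\sigma=0$.

## 6 Conclusion

For tabular $Q(\sigma,\lambda)$ with a fixed behavior policy and count-normalized step-sizes, the usable trace-decay parameter is of order $\sqrt{\sigma+1-\gamma}$, up to a squared logarithm in control. A two-action ring gives the obstruction, and it is exact for policy evaluation. We have not optimized $c$, so the gain over contraction is asymptotic as $\gamma\to1$. It remains open whether the logarithm can be removed, and in particular whether $\sigma\ge C\lambda^2$ suffices in control for every discount factor.
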